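\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\EE}{\mathbb E}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Expected internode distances do not determine the species tree when taxa are missing at an unknown rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
NJst and ASTRID estimate a species tree by applying a distance method to the matrix of average internode distances in gene trees.
Rhodes, Nute and Warnow (2020) showed that both are statistically inconsistent under the multi-species coalescent with {\em i.i.d.} taxon deletion. Their example leaves open whether a better distance method could recover the species tree from the same matrix.
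Here we show that the limiting matrix does not determine the tree.
For every probability $p\in(0,1)$ of taxon presence, we construct two very large binary species trees, with positive finite edge lengths and different unrooted topologies, whose expected internode distance matrices are exactly equal when one is sampled with probability $p$ and the other with a probability arbitrarily close to $p$.
If both are sampled with probability $p$, the matrices can be made exactly proportional.
Hence no distance method that decides by the signs of finitely many polynomials in the distances is consistent. If the method is scale invariant, then knowing $p$ does not help.
When whole clades are deleted instead of single taxa, we obtain equal matrices on ten taxa under one and the same deletion distribution.
\end{abstract}

\section{Introduction}

Incomplete lineage sorting causes the trees of different genes to disagree with each other and with the species tree \cite{maddison}. Under the multi-species coalescent (MSC) model of this process, the species tree can nevertheless be recovered from simple summaries of the gene trees. One such summary is the internode distance matrix, which records for each pair of taxa the average number of nodes between them. NJst \cite{njst} applies neighbor joining \cite{NJ} to this matrix, and ASTRID \cite{astrid} applies FastME \cite{fastme}.

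For complete gene trees, the expected matrix is additive on the unrooted species tree \cite{kreidl,ustar}. The choice of distance method is then immaterial in the limit: Allman, Degnan and Rhodes \cite[Theorem 4.1]{ustar} proved consistency for every method that is correct on tree metrics and continuous at binary ones.

Nute {\em et al.} \cite{nute} studied the model $M_{iid}$, in which every taxon is present in every gene tree independently with probability $p$. Correcting a claim made there, Rhodes, Nute and Warnow \cite{rnw} gave a six-taxon species tree whose expected distances under $MSC+M_{iid}$ favor a wrong quartet, so that NJst and ASTRID are inconsistent. Averaging over genes with different samples had also been seen to destroy additivity in \cite[Section 6]{ustar} and \cite{metrizations}. These examples show that the matrix can be biased. They do not show that the topology is lost, since a method designed for the bias might remove it. Indeed the topology is still determined by the distribution of the observed gene trees, and the exact version of ASTRAL \cite{astral} remains consistent \cite{nute}.

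We show that the topology can be lost in forming the matrix. For every $p\in(0,1)$, two binary species trees with different unrooted topologies have the same expected matrix at presence probabilities $p$ and $p'$, with $p'$ as close to $p$ as we like. Two others have proportional matrices at the same $p$ (Theorem \ref{thm:main}). The inconsistency found in \cite{rnw} therefore extends from neighbor joining and FastME to every distance method whose output is decided by the signs of finitely many polynomials (Corollary \ref{cor:methods}). We do not decide whether the matrices can be equal, and not just proportional, under $M_{iid}$ with $p'=p$. Section \ref{sec:small} gives a small example of equality under a single deletion distribution that is not {\em i.i.d.}

Our construction starts from the configuration in \cite{rnw}, namely four clades of unequal sizes that meet in a rapid radiation. Like \cite{rnw} and \cite{roch}, it uses long edges to make the coalescent computable. The new ingredient is an instability: in a balanced clade, the change in edge lengths needed to hide a change in $p$ grows and oscillates from the leaves upward. We steer this oscillation so that it also hides a change of topology at the root.

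\section{The counterexample}

Species trees are rooted, their edge lengths are in coalescent units, and one lineage is sampled per taxon. Pendant edge lengths then have no effect on gene tree topologies, and we choose them to make the tree ultrametric. Deletion is independent of the gene tree, and we write $q=1-p$.

Let $\rho(a,b)$ be the number of internal nodes on the path from $a$ to $b$ in the unrooted observed gene tree. The internode distance matrix averages $\rho(a,b)$ over the gene trees that contain both taxa. On the species tree $\sigma$ it converges almost surely to
$$D_{\sigma,p}(a,b)=\EE\big(\rho(a,b)\mid a\text{ and }b\text{ are present}\big).$$

\begin{thm}\label{thm:main}
Let $p\in(0,1)$, and let $\lambda,\kappa\ge0$ be not both zero. There is a finite set of taxa on which, for every sufficiently small $\delta>0$, there are binary species trees $\sigma,\sigma'$ with positive finite edge lengths and different unrooted topologies such that
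$$D_{\sigma,p}=(1+\kappa\delta)^2\,D_{\sigma',\,p+\lambda\delta}.$$
\end{thm}

The choice $(\lambda,\kappa)=(1,0)$ gives equal matrices, and $(0,1)$ gives proportional matrices at the same $p$. The expectations displayed in \cite{rnw} are $p^2D_{\sigma,p}$, and the choice $(1,1/p)$ gives equality in that normalization.

\subsection{The trees, and a reduction to linear equations}\label{sec:reduce}

A {\em level clade} of height $h$ is a complete binary tree with $2^h$ leaves, together with the stem edge above it, in which edge lengths depend only on the level. A node has level $j$ if it has $2^j$ leaves below it. The edge above such a node has length $-\log x_j$, for $1\le j\le h$. Thus $x_j=0$ means an infinite edge. We put $x_0=0$, since only one lineage leaves a pendant edge.

Take level clades $K_1,\dots,K_4$ of distinct heights $h_1,\dots,h_4$, with $n$ taxa in all and with parameters $x=(x_{r,j})$. We drop the index $r$ when only one clade is involved. For $\{r,s,t\}=\{2,3,4\}$, let
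$$\sigma_r(x,\epsilon)=\big((K_1,K_r):\epsilon/2,\ (K_s,K_t):\epsilon/2\big).$$
At $\epsilon=0$ these three trees coincide.

By symmetry, the expected matrix of each of them is described by $\sum_r h_r+6$ numbers. These are the distance $d_{r,j}$ between two taxa of $K_r$ whose most recent common ancestor has level $j$, and the distance $D_{rs}$ between a taxon of $K_r$ and a taxon of $K_s$. We use the equivalent coordinates
$$f_{r,j}=\tfrac32(d_{r,j}-d_{r,j-1}),\qquad F_{rs}=D_{rs}-\tfrac12(d_{r,h_r}+d_{s,h_s}),$$
where $d_{r,0}=0$. Gene tree probabilities are polynomials in $e^{-L}$, with $L$ ranging over the edge lengths \cite{ds}. So these coordinates are polynomials in $x$, $e^{-\epsilon/2}$ and $p$.

For distinct $r,s\in\{2,3,4\}$ and a vector $w$ indexed like $x$, consider in these coordinates
$$\Psi(x,w,\epsilon,\epsilon',\delta)=\frac1\delta\Big((1+\kappa\delta)^2D_{\sigma_s(x+\delta w,\,\delta\epsilon'),\,p+\lambda\delta}-D_{\sigma_r(x,\,\delta\epsilon),\,p}\Big).$$
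The numerator vanishes at $\delta=0$, so $\Psi$ extends analytically to $\delta=0$. We call $\Psi(x,w,\epsilon,\epsilon',0)=0$ the {\em linearized equations}. For fixed $x$ they are linear in $w,\epsilon,\epsilon'$. The coefficients of $w$ are the derivatives of the coordinates with respect to $x$, and the constant terms are obtained by applying $\lambda\,\partial/\partial p+2\kappa$ to the coordinates.

We will show that, for suitable heights and suitable $r\ne s$,
\begin{itemize}
\item[$(*)$] the linearized equations have a solution with $\epsilon,\epsilon'>0$ and all entries of $x$ in $[0,1)$, at which the derivative of $\Psi$ with respect to $w$, $\epsilon$, $\epsilon'$ and the positive entries of $x$ is surjective.
\end{itemize}
This suffices for Theorem \ref{thm:main}. By the implicit function theorem, the solution persists and varies continuously when the zero entries of $x$ are replaced by a small $\eta$ and $\delta$ is moved away from $0$. Fix a small $\eta>0$. For all sufficiently small $\delta>0$, the entries of $x$ and of $x+\delta w$ lie in $(0,1)$, and $\delta\epsilon,\delta\epsilon'>0$. The two trees in the definition of $\Psi$ are then as required.

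We henceforth take $h_r=m+8\ell_r$, and take $x_{r,j}=0$ except at finitely many {\em marked} levels $m+9,m+18,\dots$. The last marked level is at least $9$ levels below the top of its clade. The values of $x$ at the marked levels are called {\em marks}. The integers $\ell_r$ and the number of marks will be chosen independently of $m$, and then $m$ will be taken large.

\subsection{Expected distances}

A node on the path from $a$ to $b$ in the complete gene tree survives deletion exactly when the subtree hanging off the path at that node retains a taxon. Hence
\begin{equation}\label{eq:sum}
D_{\sigma,p}(a,b)=\EE\sum_{S}\big(1-q^{|S|}\big),
\end{equation}
where $S$ ranges over the subtrees hanging off that path.

Suppose that a level clade $K$ within the species tree has an infinite stem. Its lineages then form a subtree of the gene tree, independently of the rest. By \eqref{eq:sum}, distances within $K$ do not depend on edge lengths outside $K$. The other distances are found by {\em collapsing} $K$ to one leaf, present with probability $1-q^{|K|}$, and adding a number $H_K$ if an endpoint lies in $K$. Here $H_K$ is the expected contribution of the nodes from a leaf up to and including the root of that subtree. It too does not depend on edge lengths outside $K$. As $H_K$ cancels in our coordinates, we have the following rule.
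\begin{itemize}
\item[(C)] If $x_{r,k}=0$, then the $f_{r,j}$ with $j\le k$ depend on no edge parameters except $x_{r,1},\dots,x_{r,k-1}$. The $f_{r,j}$ with $j\ge k+2$ do not depend on these parameters. If $k<h_r$, neither do the six coordinates $F$.
\end{itemize}

We need four small computations. In a tree on four leaves, suppose that $a,b$ form a cherry with probability $P$ and that the other leaves are present with probabilities $\alpha,\beta$. The expected distance from $a$ to $b$ is
\begin{equation}\label{eq:four}
\alpha+\beta-P\alpha\beta .
\end{equation}
Five lineages in one infinite population give the uniform distribution on unrooted trees. If the three leaves other than $a,b$ are present with probabilities $\alpha,\beta,\gamma$, then inclusion--exclusion gives the expected distance
\begin{equation}\label{eq:five}
E_5(\alpha,\beta,\gamma)=\alpha+\beta+\gamma-\tfrac13(\alpha\beta+\alpha\gamma+\beta\gamma)+\tfrac15\alpha\beta\gamma .
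\end{equation}
In particular $E_5(1,1,1)=11/5$.

Finally, consider the rooted tree formed by $N$ lineages in one infinite population, with none missing. Let $R_N$ be the expected number of internal nodes between two given leaves, and let $G_N$ be the expected number of ancestors of a given leaf. The root is counted in both. Conditioning on the first coalescence gives
\begin{equation}\label{eq:first}
R_N=\frac{2N-3+\big(\binom N2-1\big)R_{N-1}}{\binom N2},\qquad G_N=G_{N-1}+\frac2N ,
\end{equation}
so that
$$(R_2,\dots,R_5)=\Big(1,\frac53,\frac{20}9,\frac{27}{10}\Big),\qquad (G_2,\dots,G_5)=\Big(1,\frac53,\frac{13}6,\frac{77}{30}\Big).$$

Write $u_j=q^{2^j}$, $v_j=1-u_j$ and $V_j=1-q^{n-2^j}$. Thus $v_j$ and $V_j$ are the probabilities that a subclade of level $j$, and its complement, retain a taxon.

\begin{lem}\label{lem:column}
Let $1\le k<h$ and suppose $x_{k-1}=x_k=x_{k+1}=0$. Then
$$\frac32\frac{\partial d_j}{\partial x_k}=
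\begin{cases}
0,&j<k,\\
v_kV_{k+1},&j=k,\\
-v_{k-1}V_{k+1},&j=k+1,\\
v_{k-1}^3,&j\ge k+2,
\end{cases}$$
and $\partial H_K/\partial x_k=v_{k-1}^3/3$ for a subclade $K$ of level $k+1$.
\end{lem}

\begin{proof}
Let $K$ have children $(A,B)$ and $C$, and let $O$ be the set of taxa outside $K$. With probability $x_k$, the lineages of $A$ and $B$ do not coalesce in their common edge. To first order we may ignore the possibility that this also happens in $C$. The quartet $AB|CO$ is then replaced by a uniformly random one. By \eqref{eq:four}, the distances change by
\begin{align*}
A\text{--}B:&\ \ \tfrac23v_kV_{k+1},& A\text{--}C:&\ \ -\tfrac13v_{k-1}V_{k+1},\\
A\text{--}O:&\ \ -\tfrac13v_{k-1}v_k,& C\text{--}O:&\ \ \tfrac23v_{k-1}^2 .
\end{align*}
Now add the corresponding changes for the other child of $K$. This gives the cases $j=k,k+1$. It also gives the derivative of $H_K$, because $2v_{k-1}-v_k=v_{k-1}^2$. For $j\ge k+2$, the distance $d_j$ depends on $x_k$ only through $2H_K$. The case $j<k$ follows from (C).
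\end{proof}

\subsection{The lower levels}

By (C), the linearized equations for $f_1,\dots,f_m$ involve only $w_1,\dots,w_m$, and they are the same in all four clades. By Lemma \ref{lem:column} they are triangular and have a unique solution. We show that this solution grows.

\begin{lem}\label{lem:growth}
There is a sequence $(w^*_j)$, depending only on $p,\lambda,\kappa$, such that $N_m=\|(w^*_{m-1},w^*_m)\|\to\infty$ and, for fixed $\ell_1,\dots,\ell_4$,
$$(w_{m-1},w_m)=(w^*_{m-1},w^*_m)+o(1)\qquad\text{as }m\to\infty .$$
\end{lem}

\begin{proof}
For $j\le m$ we have $d_j=V_j+2(v_0+\dots+v_{j-2})$. Define $w^*$ by replacing each function $V_j$ by the constant $1$ in the linearized equations. For $j\le m+1$, both $1-V_j$ and $\partial V_j/\partial p$ are $O(2^mq^{2^m})$. The equations form a recurrence with bounded coefficients and constant terms, and with leading coefficients bounded away from zero. The resulting error is therefore $O(C^mq^{2^m})=o(1)$, for some constant $C$.

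Write $v_j'=\partial v_j/\partial p=2^ju_j/q$. By Lemma \ref{lem:column}, $w_1^*=-3\kappa/v_1$ and
$$L_j(w^*)=-3\lambda v_j'-6\kappa v_j\qquad(j\ge1),$$
where
$$L_j(\omega)=v_{j+2}\,\omega_{j+2}-(v_j+v_{j+1})\,\omega_{j+1}+(v_{j-1}+v_{j-1}^3)\,\omega_j .$$

We first construct bounded solutions of $L_j(\omega)=s_j$, for $s_j=v_j'$ and for $s_j=v_j$. Put $\theta_j=s_{j+1}v_j/(s_jv_{j+1})$, and suppose that for all $j\ge1$
\begin{equation}\label{eq:box}
A_j=\theta_jA_{j+1}+v_jB_j,\qquad
B_j=\theta_jB_{j+1}+v_j\Big(1-\frac{A_j}{(1+u_{j-1})^2}\Big).
\end{equation}
Set $\omega_j=A_js_j/(v_{j-1}v_j^2)$ and $b_j=B_js_j/v_j$. Since $v_j=v_{j-1}(1+u_{j-1})$, the two equations say that
$$b_j=v_{j-1}\omega_j-v_{j+1}\omega_{j+1},\qquad b_j-b_{j+1}+v_{j-1}^3\omega_j=s_j .$$
Together they give $L_j(\omega)=s_j$. By the Schauder--Tychonoff fixed point theorem, \eqref{eq:box} has a solution in any product of compact intervals that its right sides map into itself.

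For $s_j=v_j'$ we have $\theta_j=2u_j/(1+u_j)\in(0,1)$ and $v_j=(1-\theta_j)(1+u_j)$. As $u_j$ decreases with $j$, the bounds
$$0\le A_j\le(1+u_j)^2,\qquad 0\le B_j\le1+u_j$$
are preserved. At the fixed point $A_1<(1+u_0)^2$, so $B_1>0$ and then $A_1>0$. This gives a bounded solution $\omega$ with $\omega_1>0$.

For $s_j=v_j$ we have $\theta_j=1$. Let $\varphi(u)=u(2+u+u^2)/(1+u)$, which is at most $2u$ on $[0,1]$. The bounds
$$1\le A_j\le(1+u_{j-1})^2,\qquad0\le B_j\le\varphi(u_{j-1})$$
are preserved. The lower bounds are clear. For the upper bounds, put $u=u_{j-1}$, so that $u_j=u^2$, and use the identities
\begin{align*}
(1+u^2)^2+(1-u^2)\varphi(u)&=(1+u)^2,\\
2u^2+(1-u^2)\big(1-(1+u)^{-2}\big)&=\varphi(u).
\end{align*}
This gives a bounded solution $\tilde\omega$ with $\tilde\omega_1\ge1/(v_0v_1)>1/v_1$.

The sequence $w^*+3\lambda\omega+6\kappa\tilde\omega$ thus satisfies $L_j=0$ for all $j\ge1$, and its first term is positive. Each step of this recurrence acts invertibly on pairs of consecutive terms. The steps converge to that of $\omega_{j+2}=2\omega_{j+1}-2\omega_j$, which has eigenvalues $1\pm i$ and so multiplies a suitable norm by $\sqrt2$. Hence the pairs of consecutive terms of a nonzero solution tend to infinity in norm. Since $\omega$ and $\tilde\omega$ are bounded, $N_m\to\infty$.
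\end{proof}

From now on, $m$ tends to infinity along a subsequence on which the unit vectors $(w^*_{m-1},w^*_m)/N_m$ converge.

\subsection{The marked levels}

Since the stem of $K_r$ is infinite, the linearized equations for $f_{r,1},\dots,f_{r,h_r}$ involve only $w_{r,1},\dots,w_{r,h_r}$ and the marks of $K_r$. When they have a unique solution, call
$$(X_r,Y_r)=(w_{r,h_r-1},\,w_{r,h_r})$$
the {\em output} of $K_r$. The equations at the root will require all four outputs to be close to the same multiple of $(4,5)$. The marks let us arrange this.

\begin{lem}\label{lem:steer}
One can choose distinct $\ell_1,\dots,\ell_4$, the number of marks, a number $\Lambda>0$ and a neighborhood $\mathcal O$ of $(4\Lambda,5\Lambda)$ so that the following holds for all large $m$ and each $r$. Every vector in $N_m\mathcal O$ is the output of $K_r$ for some marks in $[0,1)$, at which the output has a nonsingular Jacobian with respect to two positive marks.
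\end{lem}

\begin{proof}
{\em The limiting equations.}
By (C), the equations for the $f_j$ with $j>m$, and those for the coordinates $F$, involve no $w_k$ with $k<m-1$. To compute them we may collapse all subclades of level $m-2$. The resulting tree does not depend on $m$, and its leaves are missing with probability $u_{m-2}$. Both $u_{m-2}$ and its derivative in $p$ tend to $0$. So the coefficients, which are polynomials in $u_{m-2}$ and the marks, converge to those for complete data, and the constant terms stay bounded. Dividing by $N_m$ removes the constant terms in the limit.

We study these homogeneous limiting equations, numbering the levels from $m$. Thus $(w_{-1},w_0)$ is a given unit vector, and the marked levels are $9,18,\dots$. Away from the marks and the top, Lemma \ref{lem:column} gives
\begin{equation}\label{eq:plain}
w_j-2w_{j-1}+2w_{j-2}=0 .
\end{equation}
The solutions are $w_j=\re(\zeta z^j)$, where $z=1+i$. We call $\zeta\in\mathbb C$ the {\em amplitude}. Its initial value $\zeta_0$ is nonzero.

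{\em The effect of one mark.}
Let level $k$ be marked. Lemma \ref{lem:column} still gives the derivatives with respect to $x_j$ for the nearby levels $j\ne k-1,k,k+1$. By (C), the remaining three derivatives vanish except on $f_{k-1},\dots,f_{k+3}$. To find them to first order in the mark, we need the quadratic terms of the $f_j$.

First let only $x_k=x$ vary, and collapse the subclades of level $k-1$. Then $N=2+\mathrm{Bin}(2,x)$ lineages reach the root of a subclade $K$ of level $k+1$. Up to constants,
\begin{align*}
d_k&=(1-x)+x\big((1-x)R_3+xR_4\big)=1+\tfrac23x+\tfrac59x^2,\\
d_{k+1}&=2(1-x)+\EE R_N=3-\tfrac23x-\tfrac19x^2,\\
H_K&=(1-x)+\EE G_N=2+\tfrac13x-\tfrac16x^2,
\end{align*}
and $d_j=2H_K$ for $j\ge k+2$. Hence the coefficients of $x_k^2$ in $f_k,f_{k+1},f_{k+2}$ are $\frac56,-1,-\frac13$, and the others are zero.

Next let $x_{k+1}$ vary as well. To first order in $x_{k+1}$, at most two lineages leave the stem of $K$. Two do so with probability $x_{k+1}$ if $N=2$, and $\frac32x_{k+1}$ if $N=3$, and so with total probability $y=x_{k+1}(1+x_k+O(x_k^2))$. The order of coalescences is independent of their times. These two lineages are therefore the two subtrees at the root of the gene tree that an infinite stem would have produced, and they play the roles of $A$ and $B$ in the proof of Lemma \ref{lem:column}. Two taxa with common ancestor at level $k$ lie in different lineages with probability $x_kx_{k+1}$. For level $k+1$ the probability is $x_{k+1}$. So the changes in $\frac32d_k,\frac32d_{k+1},\dots$ are
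$$x_kx_{k+1},\quad x_{k+1},\quad -y,\quad y,\quad y,\quad\dots .$$
Hence the coefficients of $x_kx_{k+1}$ in $f_k,\dots,f_{k+3}$ are $1,-1,-1,2$, and the others are zero. The same holds one level lower for $x_{k-1}x_k$.

With a mark $x$ at level $k$, the equations for $f_{k-1},\dots,f_{k+3}$ are therefore $w_j-2w_{j-1}+2w_{j-2}=-xg_j+O(x^2)$, where
\begin{align*}
(g_{k-1},\dots,g_{k+3})={}&w_{k-1}(1,-1,-1,2,0)+w_k\big(0,\tfrac53,-2,-\tfrac23,0\big)\\
&+w_{k+1}(0,1,-1,-1,2).
\end{align*}
For small $x$ they determine $w_{k-1},\dots,w_{k+3}$ uniquely from $w_{k-3},w_{k-2}$, and then \eqref{eq:plain} resumes. So the mark acts on the amplitude by an invertible real-linear map $T_k(x)$. Since $z^4$ is real, this map depends on $k$ only modulo $4$.

A right side of $1$ in equation $j$ of \eqref{eq:plain} adds $\im z^{j'-j+1}$ to $w_{j'}$ for $j'\ge j-1$. It thus adds $-iz^{1-j}$ to the amplitude. We have
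$$1-z^{-1}-z^{-2}+2z^{-3}=\tfrac i2,\qquad \tfrac53-2z^{-1}-\tfrac23z^{-2}=\tfrac{2+4i}3,$$
so to first order the mark adds
$$x\,iz^{1-k}\Big(\tfrac i2\,z\,w_{k-1}+\tfrac{2+4i}3\,w_k+\tfrac i2\,w_{k+1}\Big).$$
Substituting $w_j=\frac12(\zeta z^j+\bar\zeta\bar z^j)$ yields
\begin{equation}\label{eq:T}
T_k(x)\zeta=\zeta+x\big(c\,\zeta+(-i)^kc'\,\bar\zeta\big)+O(x^2|\zeta|),
\end{equation}
where
$$c=-\tfrac54-\tfrac{13}{12}i,\qquad c'=-\tfrac54-\tfrac7{12}i .$$

{\em Choosing the marks.}
Any four consecutive marked levels represent all residues modulo $4$. The four vectors $c\zeta_0+(-i)^kc'\bar\zeta_0$ are the corners of a square, so two of them are linearly independent over $\mathbb R$. Among the first four marks, let the corresponding two range over a small interval $(0,\eta_0)$, and set the other two to zero. The amplitude after these four levels then ranges over an open set $U\subset\mathbb C\setminus\{0\}$, with nonsingular Jacobian.

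Give each of the next $4M$ marks the value $\tau/(4M)$, where $\tau>0$. The terms in $\bar\zeta$ in \eqref{eq:T} cancel over four consecutive marks, which together act as $1+c\tau/M+O(M^{-2})$. As $M\to\infty$, the action of all $4M$ marks thus converges to multiplication by $e^{c\tau}$.

It remains to pass through the top level $h=8\ell$. With probability $x_h$, the two halves of the clade enter the root population separately, as two of five lineages. Their distance then changes from $1$ to $11/5$. The last equation is accordingly
$$\tfrac95w_h-2w_{h-1}+2w_{h-2}=0 .$$
Define $\zeta_*$ by $\re(\zeta_*z^{-1})=4$ and $\re\zeta_*=9$. Since $z^8=16$, the output is $(4\Lambda,5\Lambda)$ exactly when the amplitude after the last mark is $\Lambda16^{-\ell}\zeta_*$.

Fix $\zeta_1\in U$. As $\im c\ne0$, there are $\tau_0,\Lambda>0$ with $e^{c\tau_0}\zeta_1=\Lambda\zeta_*$. Let $T=2\pi/|\im c|$, so that $e^{cT}=e^{-\gamma}$ with $\gamma>0$. By Dirichlet's approximation theorem, there are distinct positive integers $\ell_1,\dots,\ell_4$ and positive integers $k_1,\dots,k_4$ for which all four numbers $k_r\gamma-\ell_r\log16$ are as small as we wish. With $\tau_r=\tau_0+k_rT$, we can thus ensure that
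$$e^{-c\tau_r}\Lambda16^{-\ell_r}\zeta_*=e^{k_r\gamma}16^{-\ell_r}\zeta_1\in U .$$
Use $\tau=\tau_r$ in $K_r$. For a large fixed $M$, the exact preimage of $\Lambda16^{-\ell_r}\zeta_*$ under the $4M$ marks also lies in $U$, and we choose the first marks to produce it. Adding $1$ to every $\ell_r$ and multiplying $\Lambda$ by $16$ leaves these target amplitudes unchanged. We repeat this until the top of each clade is at least $9$ levels above its last mark.

In the limiting equations, each clade now has output $(4\Lambda,5\Lambda)$, with nonsingular Jacobian in two positive marks. Near these marks the actual equations are uniquely solvable for large $m$. By Lemma \ref{lem:growth} and the first step, the actual output divided by $N_m$ converges uniformly to the limiting one, together with its first derivatives. The inverse function theorem now gives a neighborhood $\mathcal O$ that works for all large $m$.
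\end{proof}

\subsection{The root}

We now solve the six linearized equations for the coordinates $F$. By (C), they do not involve the marks, and they involve $w$ only through the outputs. Let $\nu_r=1-q^{|K_r|}$. These four numbers are distinct, and they tend to $1$ as $m\to\infty$.

One lineage leaves each clade. On $\sigma_r(x,\epsilon)$ the four lineages form each of the two discordant quartets with probability $e^{-\epsilon}/3$ \cite{adr}. For $t\in\{2,3,4\}$, the probability of the quartet that pairs $K_1$ with $K_t$ therefore differs between the two trees in $\Psi$ by $\delta P_t+O(\delta^2)$, where
\begin{equation}\label{eq:P}
P_t=\epsilon'\big(\mathbf 1_{t=s}-\tfrac13\big)-\epsilon\big(\mathbf 1_{t=r}-\tfrac13\big).
\end{equation}
For $r\ne s$, this is a linear bijection from pairs $(\epsilon,\epsilon')$ to the plane $P_2+P_3+P_4=0$. If the $P_t$ are distinct, then choosing $P_r$ to be the smallest and $P_s$ the largest gives $\epsilon,\epsilon'>0$. So we treat $P$ as the unknown, and look for a solution with three distinct entries.

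The unknowns enter the six equations as follows.
\begin{itemize}
\item By \eqref{eq:four}, for $\{r,s,t\}=\{2,3,4\}$ the coefficient of $P_r$ is $-\nu_s\nu_t$ in $F_{1r}$ and $-\nu_1\nu_r$ in $F_{st}$, and is zero elsewhere.
\item By Lemma \ref{lem:column}, $X_r$ has the same coefficient in the three coordinates $F_{rs}$, and coefficient zero in the others. The common value tends to $\frac13+\frac13=\frac23$.
\item By \eqref{eq:five}, the coefficient of $Y_r$ in $F_{rs}$ tends to $(\frac{11}5-\frac83)-\frac12\cdot\frac65=-\frac{16}{15}$. Its coefficient in each of the other three coordinates tends to $\frac{11}5-\frac53=\frac8{15}$.
\end{itemize}
After division by $N_m$, the equation for $F_{rs}$ thus tends to
\begin{equation}\label{eq:top}
\tfrac23(X_r+X_s)-\tfrac85(Y_r+Y_s)+\tfrac8{15}(Y_1+Y_2+Y_3+Y_4)-P_{[rs]}=0,
\end{equation}
where $P_{[rs]}$ is the entry of $P$ for the quartet that pairs $K_r$ with $K_s$.

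Given $Y$, the system \eqref{eq:top} determines $X$ and $P$ uniquely. Indeed, if $Y=0$, adding the equations for complementary pairs shows that the entries of $P$ are equal. Then $P=0$, and so $X=0$. When every $Y_r=5\Lambda$, the solution is $X_r=4\Lambda$ and $P=0$. It follows that, for large $m$, the actual equations determine $X$ and $P$ as affine functions of $Y$. Moreover $(X_r,Y_r)\in N_m\mathcal O$ for all $r$ whenever $Y$ lies in some nonempty open set.

We claim that, for large $m$, each difference $P_r-P_s$ has a nonzero coefficient of $Y_1$. For $\{r,s,t\}=\{2,3,4\}$, let $\beta_r$ be the coefficient of $Y_1$ in $F_{1r}+F_{st}$, and let $W_r=\nu_1\nu_r+\nu_s\nu_t$. Let $\mu=1-q^{|K_1|/2}$, so that $\nu_1=2\mu-\mu^2$. By \eqref{eq:four} and \eqref{eq:five}, up to a term that does not depend on $r$,
$$\beta_r=E_5(\mu,\nu_s,\nu_t)+E_5(\mu,\mu,\nu_r)+\tfrac13W_r .$$
Consequently
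\begin{equation}\label{eq:beta}
\begin{aligned}
\beta_r-\beta_s&=(\nu_r-\nu_s)\,\mu\big(\tfrac15(1-\nu_t)+\tfrac2{15}(1-\mu)\big),\\
W_r-W_s&=(\nu_r-\nu_s)(\nu_1-\nu_t).
\end{aligned}
\end{equation}
Write $\dot P=\partial P/\partial Y_1$. Since $X$ contributes equally to the three sums $F_{1r}+F_{st}$, the number $\beta_r-W_r\dot P_r$ does not depend on $r$. Suppose that $\dot P_r=\dot P_s=\xi$, so that $\dot P_t=-2\xi$. Then
$$\beta_r-\beta_t=\xi(W_r+2W_t),\qquad\beta_r-\beta_s=\xi(W_r-W_s).$$
The first equation forces $\xi=o(1)$. The second, together with \eqref{eq:beta} and $|\nu_1-\nu_t|\le(1-\mu)+(1-\nu_t)$, forces $|\xi|\ge2\mu/15$. For large $m$ this is a contradiction, and the claim follows.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix a large $m$. By the claim, we can choose $Y$ in the open set above so that $P$ has distinct entries. Choose $r,s$ and $\epsilon,\epsilon'>0$ by \eqref{eq:P}. Use Lemma \ref{lem:steer} to choose marks that give the required four outputs. All the linearized equations then hold.

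To check surjectivity, note that the derivative of the $f$-equations with respect to $w$ is invertible, so these equations can be used to eliminate $w$. After this elimination, two positive marks in each clade move the four outputs freely to first order. The six $F$-equations already have an invertible derivative with respect to $(X,\epsilon,\epsilon')$. This proves $(*)$, and the theorem follows as in Section \ref{sec:reduce}.
\end{proof}

\subsection{Distance methods}

Call a distance method {\em semialgebraic} if, for each number of taxa, its output is determined by the signs of finitely many polynomials in the distances. This includes every algorithm that makes a bounded number of arithmetic operations and comparisons on inputs of each size. Call the method {\em scale invariant} if multiplying the matrix by a positive number does not change its output. In exact arithmetic and with fixed tie-breaking, neighbor joining, balanced minimum evolution and its local search heuristics, and least squares have both properties.

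\begin{cor}\label{cor:methods}
No semialgebraic distance method, applied to the internode distance matrix, is a statistically consistent estimator of the unrooted species tree topology under $MSC+M_{iid}$. If the method is also scale invariant, it is inconsistent at every fixed $p\in(0,1)$, even if it was chosen with knowledge of $p$.
\end{cor}

\begin{proof}
Let $\hat D$ be the matrix computed from $g$ gene trees, and let $D$ be its limit. By the central limit theorem, $\sqrt g(\hat D-D)$ converges in distribution to a centered Gaussian. Its covariance is that of the mean-zero vector with entries
$$p^{-2}\,\mathbf 1_{a,b\text{ present}}\,\big(\rho(a,b)-D(a,b)\big).$$
With positive probability only $a$ and $b$ are present, and this vector is then a nonzero multiple of the coordinate vector for $\{a,b\}$. So the covariance is nonsingular.

Take the two trees of Theorem \ref{thm:main} with $(\lambda,\kappa)=(1,0)$, which have a common limit $D$. Expand each nonzero polynomial used by the method about $D$, and keep its homogeneous part of lowest degree. These parts vanish only on a null set. So the signs of the polynomials at $\hat D$ converge jointly in distribution to the signs of these parts at the Gaussian. Under either tree, the probability of returning the topology of $\sigma$ therefore converges to the Gaussian measure of one and the same set. Nonsingular Gaussians have the same null sets. If this probability tends to $1$ under $\sigma$, it thus tends to $1$ under $\sigma'$, where that topology is wrong.

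For the second statement take $(\lambda,\kappa)=(0,1)$, and first multiply the matrix computed under $\sigma'$ by $(1+\delta)^2$.
\end{proof}

\section{A small counterexample with clade deletion}\label{sec:small}

If taxa can go missing together, then ten taxa suffice, the two trees can share one deletion distribution, and the edge on which they differ can be arbitrarily long.

\begin{ex}
Let $Z$ and $W$ be two copies of a level clade on four taxa, with any positive finite edge lengths. For any $0<L<\infty$, let
$$\sigma=((a,Z):L,\ (b,W):L),\qquad\sigma'=((b,Z):L,\ (a,W):L).$$
Suppose that $a$ and $b$ are always present, and that each of $Z$ and $W$ is independently either wholly present, with probability $p$, or wholly absent. We will show that for some $p\in(0,1)$ the two trees have the same expected internode distance matrix.

Fix taxa $z\in Z$ and $w\in W$. On $\sigma$, let $\Delta_1$ and $\Delta_0$ be the expectations of $\rho(a,z)-\rho(b,z)$ when $Z$ is present and $W$ is present or absent, respectively.

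When $W$ is present, symmetry gives
$$2\Delta_1=\EE\big(\rho(a,z)+\rho(b,w)-\rho(b,z)-\rho(a,w)\big).$$
If $a,z$ or $b,w$ coalesce below the root, the gene tree displays $az|bw$ and the expression is negative. Otherwise the four taxa enter the root population in four distinct lineages. The nodes below the root then cancel, and the conditional expectation is zero by exchangeability. Thus $\Delta_1<0$. This is the four-point inequality of \cite{kreidl,ustar}.

When $W$ is absent, condition on $N\le5$ lineages entering the edge above $(a,Z)$ and $J$ leaving it. Nodes formed inside $Z$ or its stem contribute equally to $\rho(a,z)$ and $\rho(b,z)$, so we omit them. If $N\le3$ or $J=N$, the unrooted tree on the $N$ lineages and $b$ has an exchangeable distribution, and the two expectations agree.

If $N\ge4$ and $J\le3$, the unrooted tree has the same distribution as if $b$ were attached above the root of the other lineages. The expectations of $\rho(a,z)$ and $\rho(b,z)$ are then $R_N$ and $G_N$, and we have $\frac{20}9>\frac{13}6$ and $\frac{27}{10}>\frac{77}{30}$. The only remaining case is $N=5$, $J=4$. Conditioning on the one coalescence as in \eqref{eq:first} gives
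$$\frac{7+9\cdot\frac{11}5}{10}=\frac{67}{25}\ >\ \frac{13}5=\frac{11}5+\frac25 .$$
The cases with strict inequality have positive probability, so $\Delta_0>0$.

Now take $p=\Delta_0/(\Delta_0-\Delta_1)\in(0,1)$. Then $D(a,z)=D(b,z)$ for all $z\in Z$, and by symmetry $D(a,w)=D(b,w)$ for all $w\in W$. Exchanging $a$ and $b$ therefore changes neither the matrix nor the deletion distribution, and it turns $\sigma$ into $\sigma'$.
\end{ex}

\section{Conclusions}

When taxa are deleted independently at an unknown rate, the expected internode distance matrix does not determine the unrooted species tree. The inconsistency of NJst and ASTRID thus cannot be cured by substituting another semialgebraic distance method, or by tuning a scale-invariant one to the deletion rate. This supports the use of methods that keep more information about the individual gene trees, such as ASTRAL \cite{astral} and Asteroid \cite{asteroid}.

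The trees in Theorem \ref{thm:main} are very large, they differ in one short edge, and their edge lengths are finely tuned. The theorem rules out a general guarantee, but it says nothing about generic edge lengths or about accuracy on typical data. We also do not know how few taxa suffice under $M_{iid}$, or whether the expected matrix and the exact value of $p$ together determine the topology. If they do, then any procedure that recovers the topology from them must use the absolute scale of the distances.

\begin{thebibliography}{99}

\bibitem{adr} E.~S. Allman, J.~H. Degnan, and J.~A. Rhodes. Identifying the rooted species tree from the distribution of unrooted gene trees under the coalescent. {\em Journal of Mathematical Biology}, 62(6):833--862, 2011.

\bibitem{ustar} E.~S. Allman, J.~H. Degnan, and J.~A. Rhodes. Species tree inference from gene splits by unrooted STAR methods. {\em IEEE/ACM Transactions on Computational Biology and Bioinformatics}, 15(1):337--342, 2018.

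\bibitem{ds} J.~H. Degnan and L.~A. Salter. Gene tree distributions under the coalescent process. {\em Evolution}, 59(1):24--37, 2005.

\bibitem{kreidl} M. Kreidl. Note on expected internode distances for gene trees in species trees. arXiv:1108.5154, 2011.

\bibitem{fastme} V. Lefort, R. Desper, and O. Gascuel. FastME 2.0: a comprehensive, accurate, and fast distance-based phylogeny inference program. {\em Molecular Biology and Evolution}, 32(10):2798--2800, 2015.

\bibitem{njst} L. Liu and L. Yu. Estimating species trees from unrooted gene trees. {\em Systematic Biology}, 60(5):661--667, 2011.

\bibitem{maddison} W.~P. Maddison. Gene trees in species trees. {\em Systematic Biology}, 46(3):523--536, 1997.

\bibitem{astral} S. Mirarab, R. Reaz, Md.~S. Bayzid, T. Zimmermann, M.~S. Swenson, and T. Warnow. ASTRAL: genome-scale coalescent-based species tree estimation. {\em Bioinformatics}, 30(17):i541--i548, 2014.

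\bibitem{asteroid} B. Morel, T.~A. Williams, and A. Stamatakis. Asteroid: a new algorithm to infer species trees from gene trees under high proportions of missing data. {\em Bioinformatics}, 39(1):btac832, 2023.

\bibitem{nute} M. Nute, J. Chou, E.~K. Molloy, and T. Warnow. The performance of coalescent-based species tree estimation methods under models of missing data. {\em BMC Genomics}, 19(Suppl 5):286, 2018. Correction, 2020, doi:10.1186/s12864-020-6540-1.

\bibitem{metrizations} J.~A. Rhodes. Topological metrizations of trees, and new quartet methods of tree inference. arXiv:1704.02004, 2017.

\bibitem{rnw} J.~A. Rhodes, M.~G. Nute, and T. Warnow. NJst and ASTRID are not statistically consistent under a random model of missing data. arXiv:2001.07844, 2020.

\bibitem{roch} S. Roch. On the variance of internode distance under the multispecies coalescent. arXiv:1812.08357, 2018.

\bibitem{NJ} N. Saitou and M. Nei. The neighbor-joining method: a new method for reconstructing phylogenetic trees. {\em Molecular Biology and Evolution}, 4(4):406--425, 1987.

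\bibitem{astrid} P. Vachaspati and T. Warnow. ASTRID: Accurate Species TRees from Internode Distances. {\em BMC Genomics}, 16(Suppl 10):S3, 2015.

\end{thebibliography}

\end{document}
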